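# Doubly exponential lower bounds for approximate Voronoi covers, with applications to nearest neighbor learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heath and Kasif showed that it is NP-hard to find the fewest points whose Voronoi diagram contains a given tessellation, and proposed looking for provably good approximations. We study the question "How many points does the nearest neighbor algorithm need in order to get a polyhedral concept approximately right?" Accuracy is measured under a worst-case distribution known to the teacher, and coordinates are real numbers of unrestricted precision.

For $d\ge4$ and $0<\gamma<1$ we construct a two-class concept in $\mathbb R^d$, defined by $\mathrm{poly}(d/\gamma)$ hyperplanes, and a distribution on which every 1-nearest neighbor classifier with accuracy above $(1+\gamma)/2$ stores more than $\frac{\gamma}{d+5}\,2^{2^{\lfloor\sqrt d\rfloor-2}}$ points. The teacher may place the points anywhere, label them arbitrarily, and choose any Mahalanobis metric. When the teacher chooses the metric, doubly exponentially many points also suffice.

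In addition, we find a sharp threshold for three disjoint simplices, with the standard metric, correctly labeled examples, and a distribution supported on the simplices. Two examples always achieve error at most $1/3$. For any fixed smaller error and all large $d$, more than $2^{2^{d^{1/21}}}$ examples can be necessary.

## 1. Introduction

A nearest neighbor classifier can change its answer only on the boundary of the Voronoi diagram of its stored examples. A teacher who wants to convey a concept exactly must therefore supply a *Voronoi cover*, a set of points whose Voronoi diagram contains the boundary of the concept. Heath and Kasif [11] proved that minimizing the size of a planar Voronoi cover is NP-hard. They closed their paper by suggesting that provably good approximations of tessellations by Voronoi diagrams could be used to communicate concepts instead.

Several bounds on the number of examples are known. A convex polytope with $n$ facets needs only $n+1$, an interior point and its reflections (see, e.g., Gunn and Kuncheva [9]). Salzberg et al. [13] found concept classes that need exponentially many. Bishop [4] proved that a planar straight line graph with $n$ vertices has a Voronoi cover of size $O(n^{2.5})$. For Boolean functions, see Hajnal et al. [10], DiCicco et al. [8] and Anthony [1]. The lower bounds in these papers are at most singly exponential in the dimension.

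We ask "Does every simple tessellation have a small Voronoi diagram that captures even a small fraction of its boundary?" The answer is no. For a suitable arrangement of polynomially many hyperplanes in $\mathbb R^d$, and a suitable distribution on its facets, covering one percent of the boundary takes $2^{2^{\Omega(\sqrt d)}}$ points in every Mahalanobis metric (Theorem 4.6). Classifying its regions by parity with 51 percent accuracy is just as expensive. The cause is not the number of regions. There are only $2^{O(d\log d)}$ of them, and one *weighted* point per region reproduces the arrangement exactly, since an arrangement is a power diagram (Aurenhammer [3]).

We also consider a teacher who must label the examples correctly. In the standard metric, three simplices are then already hard, and the worst-case cost jumps from two examples to doubly exponentially many at error $1/3$ (Theorem 5.1).

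The proofs borrow from three sources. Carlier, Galichon and Santambrogio [6] showed, under suitable hypotheses, that optimal transport maps become triangular when the coordinate weights decrease rapidly. We prove an analogue for the nearest neighbor map. Triangular, or cylindrical, decompositions can have doubly exponential size, as shown by Davenport and Heintz [7] and Brown and Davenport [5]. These two ideas do not suffice for approximation. Repeated elimination combines exponentially many local constraints, and a classifier that may err can violate some of them. It may also store points arbitrarily far from the data. To handle errors we adapt the soundness argument of the sum-check protocol of Lund et al. [12], and the practice of encoding a tensor product in a checkable proof (Arora et al. [2]). No theorem from these papers is assumed below.

## 2. Problem definition

We write $|v|$ for the standard norm, $v_{\le j}$ for the first $j$ coordinates of $v$, and $v_{>j}$ for the others. For $v\in\mathbb R^d$ we put $\bar v=v_{\le d-1}$ and call $v_d$ the *height* of $v$.

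A *metric* always means a distance $\sqrt{(x-y)^TQ(x-y)}$ with $Q$ symmetric and positive definite. The members of a finite set $P\subset\mathbb R^d$ are called *sites*. The bisector of two sites $a,b$ is the hyperplane through $(a+b)/2$ with normal $Q(b-a)$.

Given an arrangement of hyperplanes, a *probe* is a closed segment that meets exactly one of the hyperplanes and has its endpoints strictly on opposite sides of it. We say that $P$ *splits* a probe if some point of the probe has at least two nearest sites. A Voronoi cover splits every probe. Given a distribution on probes, we call $P$ a *$\gamma$-cover* if it splits a random probe with probability greater than $\gamma$.

The connection with learning is as follows. Color the regions of the arrangement with two colors, so that crossing a hyperplane changes the color. Draw a test point by taking a random endpoint of a random probe. If a probe is not split, its endpoints have the same unique nearest site, so exactly one of them is classified correctly. Hence, however the sites are labeled and ties are broken, *a classifier with accuracy above $(1+\gamma)/2$ must store a $\gamma$-cover.*

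## 3. Approximate Voronoi covers

To bound the size of $\gamma$-covers, we pass through a problem of linear algebra. A *pencil system* in $\mathbb R^D$ consists of:

- affine functions $h_1,\dots,h_m:\mathbb R^D\to\mathbb R$;
- a finite probability space, whose elements $\omega$ are called *trials*;
- for each trial, a point $w(\omega)\in\mathbb R^D$ and a set $I(\omega)$ of $k$ indices, such that the functions $h_i$, $i\in I(\omega)$, all take the same value at $w(\omega)$.

The system has *spread* $N$ if no point occurs as $w(\omega)$ with probability greater than $1/N$. We let $\delta_0$ be half the smallest distance between distinct trial points. All our systems have at least two such points.

A *field* assigns a vector $e(\omega)\in\mathbb R^D$ to every trial. It will represent the displacement from the trial point to a site. A field is *triangular* if, for every $j$,
$$w(\omega)_{\le j}=w(\omega')_{\le j}\quad\Longrightarrow\quad e(\omega)_{\le j}=e(\omega')_{\le j}.$$
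Let $1/k\le\beta<1$. A field *fools* $\omega$ if $e(\omega)\neq0$ and the numbers $\nabla h_i\cdot e(\omega)$ coincide for more than $\beta k$ indices $i\in I(\omega)$. The system is *$\beta$-sound* if every triangular field fools a random trial with probability at most $\beta$.

We first show that soundness survives small relative errors. The lengths of the vectors are unrestricted, which will let us deal with distant sites.

**Lemma 3.1.** *For every $\beta$-sound system there is an $\eta>0$ with the following property. Let $X$ be a set of trials, with nonzero vectors $e(\omega)$ for $\omega\in X$, such that*

*(a) $|(e(\omega)-e(\omega'))_{\le j}|\le\eta\,(|e(\omega)|+|e(\omega')|)$ whenever $\omega,\omega'\in X$ and $w(\omega)_{\le j}=w(\omega')_{\le j}$;*

*(b) for each $\omega\in X$, some interval of length $\eta|e(\omega)|$ contains $\nabla h_i\cdot e(\omega)$ for more than $\beta k$ indices $i\in I(\omega)$.*

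*Then $X$ has probability at most $D\beta$.*

**Proof.** Otherwise take a sequence of counterexamples with $\eta\to0$. Pass to a subsequence in which $X$ and the index sets in (b) are fixed, each $e(\omega)/|e(\omega)|$ converges to a unit vector $\hat e(\omega)$, and all the ratios $|e(\omega)|/(|e(\omega)|+|e(\omega')|)$ converge. Let $X_j$ consist of the trials for which the first nonzero coordinate of $\hat e(\omega)$ is the $j$th. On $X_j$ put $f(\omega)=\hat e(\omega)/|\hat e(\omega)_j|$.

Suppose that the points of $\omega,\omega'\in X_j$ agree in their first $l$ coordinates. If $l<j$, then $f(\omega)_{\le l}=f(\omega')_{\le l}=0$. If $l\ge j$, then (a) gives
$$\lambda\,\hat e(\omega)_{\le l}=(1-\lambda)\,\hat e(\omega')_{\le l}$$
for some $\lambda\in[0,1]$. Both truncated vectors are nonzero, so they are positive multiples of each other. Again $f(\omega)_{\le l}=f(\omega')_{\le l}$.

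Thus on $X_j$ the $l$th coordinate of $f$ is a function of $w_{\le l}$. Extending these functions by zero gives a triangular field. By (b) it fools every trial of $X_j$. So each $X_j$ has probability at most $\beta$, and $X$ has probability at most $D\beta$, a contradiction. ∎

Next we describe the metrics in which nearest sites behave triangularly. We call $Q$ *$\varepsilon$-steep* if, for all $v\in\mathbb R^d$ and $1\le j<d$,
$$|v_{\le j}|\ge\varepsilon|v|\quad\Longrightarrow\quad|(Qv)_{>j}|\le\varepsilon|Qv|.$$
For $\varepsilon<1$, the matrix $\mathrm{diag}(1,\varepsilon^2,\dots,\varepsilon^{2d-2})$ is an example.

Throughout, $\xi$ denotes a uniform random vector in $[-\rho,\rho]^{d-1}$. For $g\ne0$ and any real $c$, conditioning on all coordinates except the one where $|g_i|$ is largest shows that
$$\Pr\big[\,|g\cdot\xi-c|\le t\,\big]\le\frac{t\sqrt d}{\rho|g|}.\tag{1}$$

**Lemma 3.2.** *Fix a finite set $W\subset\mathbb R^{d-1}$ and positive numbers $R,\rho,\beta,N$. Let $\varepsilon$ be sufficiently small in terms of these. Then for every $\varepsilon$-steep metric and every set of at most $N$ sites, $\xi$ has the following property with probability at least $1-\beta$.*

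*Whenever $w\in W$, $1\le j<d$, the points $z,z'$ have norm at most $R$ and satisfy $z_{\le j}=z'_{\le j}=(w+\xi)_{\le j}$, and $a,a'$ are nearest sites of $z,z'$, we have:*

*(i) $|(a'-a)_{\le j}|\le\varepsilon|a'-a|$;*

*(ii) if $j=d-1$ and $z'_d>z_d$, then $a'_d\ge a_d$.*

**Proof.** Assume $\varepsilon\le1/6$. Consider $w$, $j$, and a bisector $g\cdot z=c$ with $|g|=1$ and $|g_{>j}|\le3\varepsilon$. If it contains a point $z$ with $|z|\le R$ and $z_{\le j}=(w+\xi)_{\le j}$, then
$$|g_{\le j}\cdot(w+\xi)_{\le j}-c|\le3\varepsilon R.$$
Since $|g_{\le j}|\ge1/2$, this has probability at most $6\varepsilon R\sqrt d/\rho$ by (1). There are at most $d|W|N^2$ such events. For small $\varepsilon$, with probability at least $1-\beta$ none occurs.

Assume that none occurs and that $v=a'-a\neq0$. The bisector of $a,a'$ meets the segment $zz'$. Its unit normal $g=Qv/|Qv|$ therefore has $|g_{>j}|>3\varepsilon$, and steepness gives (i).

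In case (ii) we have $g\cdot(z'-z)\ge0$, so $g_d>3\varepsilon$. By (i), $|v_d|\ge|v|/2$. Finally $0<g\cdot v\le\varepsilon|v|+g_dv_d$, which rules out $v_d\le-|v|/2$. ∎

## 4. Construction

The construction has four parts. The *digit gadget* is a sound pencil system whose spread is squared with each added dimension. It uses exponentially many functions in the dimension, and the *product gadget* reduces their number to a polynomial. The *wall gadget* turns any sound system into an arrangement that is hard to cover in steep metrics. The *metric gadget* supplies affine copies of this arrangement, most of which see any given metric as steep.

### 4.1. Digit gadget

Fix integers $r\ge1$ and $n,p\ge2$. For $1\le j\le r$ put
$$n_j=n^{2^{r-j}},\qquad S_j=\{0,\tfrac1{n_j},\dots,\tfrac{n_j-1}{n_j}\},$$
so that $n_j=n_{j+1}^2$. Put $c_1=0$, and $c_j=1/n_j$ for $j\ge2$.

Choose a *seed* $x_1\in S_1$ and *challenges* $t_1,\dots,t_r\in\{0,\dots,p-1\}$, uniformly and independently. We define $x_2,\dots,x_r$ so that
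$$v_j=\sum_{i\le j}(t_i-c_i)x_i$$
is a multiple of $1/n_j$ in $[0,jp)$. This holds for $j=1$. Given $v_j$, write
$$v_j=\frac A{n_{j+1}}+\frac B{n_{j+1}^2}$$
with integers $A\ge0$ and $0\le B<n_{j+1}$, and set $x_{j+1}=B/n_{j+1}$. Then $v_{j+1}=(A+t_{j+1}B)/n_{j+1}$, as required.

Note that $x_j$ is determined by $x_1,t_1,\dots,t_{j-1}$. The seed has $n^{2^{r-1}}$ possible values, but $v_r$ has at most $rpn$.

**Lemma 4.1.** *Let each $e_j$ be a real function of $(x_1,\dots,x_j)$, and put $E_j=\sum_{i\le j}(t_i-c_i)e_i$. For $l\le r$,*
$$\Pr\big[(e_1,\dots,e_l)\ne0\text{ and }E_l=0\big]\le l/p.$$

**Proof.** Put $E_0=0$, and suppose that the event occurs. Starting at the first index with $e_j\neq0$, advance to the first index with $E_j=0$. For this $j\le l$ we have $(E_{j-1},e_j)\ne(0,0)$ and
$$E_{j-1}+(t_j-c_j)e_j=0.$$
For each fixed $j$, the pair $(E_{j-1},e_j)$ is determined before $t_j$ is drawn. If the pair is nonzero, at most one value of $t_j$ solves the equation. Now sum over $j$. ∎

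**Lemma 4.2.** *Fix $d\ge2$ and $0<\beta<1$. For every $n\ge2$ there is a $\beta$-sound system in $\mathbb R^{d-1}$ with spread $n^{2^{d-1}}$, $m=O(n)$ and $k=O(1)$. The constants depend on $d$ and $\beta$.*

**Proof.** Take $r=d$ and $k=p=\lceil d/\beta\rceil$. A trial is $(x_1,t_1,\dots,t_{d-1})$, and its point is $(x_1,\dots,x_{d-1})$. For every challenge vector $t$ and every multiple $v$ of $1/n$ in $[0,dp)$, take the function
$$h_{t,v}(x)=\frac{v-\sum_{j<d}(t_j-c_j)x_j}{t_d-c_d}.$$
The set $I(\omega)$ consists of the $p$ pairs $(t,v_d)$ obtained by completing the trial with a last challenge. These functions all take the value $x_d$ at the trial point.

For a triangular field, $\nabla h_{t,v}\cdot e=-E_{d-1}/(t_d-c_d)$. These $p$ numbers are distinct unless $E_{d-1}=0$. Soundness follows from Lemma 4.1. ∎

### 4.2. Product gadget

Lemma 4.2 uses separate functions for each of the $p^r$ challenge vectors. To avoid this, we store the products $t_ix_j$ in further coordinates. We check them with functions that depend on $t$ only through one small integer.

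**Lemma 4.3.** *For $D\ge3$ and $0<\beta<1$ there is a $\beta$-sound system in $\mathbb R^D$ with*
$$N=2^{2^{\lfloor\sqrt{D+1}\rfloor-2}},\qquad m=O(D^4/\beta^6),\qquad k=O(D^{3/2}/\beta^3),$$
*where the constants are absolute. Moreover, $h_i(w(\omega))=0$ for all $i\in I(\omega)$.*

**Proof.** Let $r=\lfloor\sqrt{D+1}\rfloor-1$, and let $p$ be a prime between $12r/\beta$ and $24r/\beta$. For $\tau\in\{0,\dots,p-1\}$, let $G_i(\tau)\in\{0,\dots,p-1\}$ be the remainder of $\tau^i$ modulo $p$. We use the following fact.

$(*)$ *If $f\in\mathbb R^l$ is nonzero and $l\le6r$, then $\sum_{i=1}^lG_i(\tau)f_i$ takes any given value for at most $6r$ values of $\tau$.*

Indeed, for $l+1$ distinct values of $\tau$, the rows $(1,G_1(\tau),\dots,G_l(\tau))$ form a Vandermonde matrix modulo $p$. They are therefore independent over $\mathbb R$.

Write the coordinates of $\mathbb R^D$ in the order $(x,Y,Z)$. Here $x\in\mathbb R^r$, $Y$ is an $r\times r$ matrix, and $Z$ holds the remaining $D-r-r^2\le3r+2$ coordinates. Run the digit gadget with $n=2$. A trial is $(x_1,t_1,\dots,t_r)$. Its point consists of the resulting $x$, the matrix $Y_{ij}=t_ix_j$, and $Z=0$. The seed alone gives spread $2^{2^{r-1}}$.

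For each multiple $v$ of $1/2$ in $[0,rp)$, define the vector
$$\phi^v=\Big(\sum_j(Y_{jj}-c_jx_j)-v,\ Z\Big),$$
which has at most $6r$ entries. For all such $v$, all $\tau,\tau',\tau''\in\{0,\dots,p-1\}$, and all integers $0\le u<rp^2$, take the function
$$h=\sum_{i,j}G_i(\tau)G_j(\tau')Y_{ij}\;-\;u\sum_jG_j(\tau')x_j\;+\;\sum_iG_i(\tau'')\phi^v_i .$$
This gives $m=2r^2p^6$ functions. The set $I(\omega)$ consists of the $k=p^3$ indices with $v=v_r$ and $u=\sum_iG_i(\tau)t_i$. These functions vanish at the trial point.

Let $e=(e^x,e^Y,e^Z)$ be a triangular field, and form $E_r$ from $e^x$. For a given trial put
$$F_{ij}=e^Y_{ij}-t_ie^x_j,\qquad f=(\operatorname{tr}F+E_r,\ e^Z).$$
For the functions indexed by $I(\omega)$,
$$\nabla h\cdot e=\sum_{i,j}G_i(\tau)G_j(\tau')F_{ij}+\sum_iG_i(\tau'')f_i.$$

If $f\ne0$, apply $(*)$ to $\tau''$. Each value is taken on at most a fraction $6r/p$ of $I(\omega)$.

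If $F\neq0$, apply $(*)$ to a nonzero column of $F$. The vector $(\sum_iG_i(\tau)F_{ij})_j$ is then nonzero for all but $6r$ values of $\tau$. For each remaining $\tau$ and each $\tau''$, apply $(*)$ to $\tau'$. Each value is taken on at most a fraction $12r/p\le\beta$ of $I(\omega)$.

So a fooled trial has $F=0$ and $f=0$. This gives $E_r=0$. It also gives $e^x\ne0$, since otherwise $e=0$. By Lemma 4.1 this has probability at most $r/p\le\beta$. ∎

### 4.3. Wall gadget

**Lemma 4.4.** *Suppose that there is a $\beta$-sound system in $\mathbb R^{d-1}$ with parameters $m,k$ and spread $N$. Then there are an arrangement of $mk$ hyperplanes in $\mathbb R^d$, a distribution on probes contained in a bounded set, and an $\varepsilon>0$ with the following property. In every $\varepsilon$-steep metric, every set of at most $\beta N$ sites splits a random probe with probability at most $(d+4)\beta$.*

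**Proof.** We first describe the arrangement and then examine the sites along one vertical line.

*The walls.* Let $\Lambda=1+\max_i|\nabla h_i|$. Let $\theta\le1/2$ be a small number, depending only on the system and $\beta$, to be fixed below. Constants in $O(\cdot)$ depend only on the system. The hyperplanes are the graphs of
$$h_{i,\kappa}=h_i+(\kappa m+i)\sigma,\qquad1\le i\le m,\quad0\le\kappa<k.$$
Choose $\sigma>0$ so small that $mk\sigma\le\theta/2$, and that these $mk$ functions take distinct values at each trial point $w$. Let $T(w,i,\kappa)$ be the vertical segment of length $2s$ centered at
$$\big(w+\xi,\ h_{i,\kappa}(w+\xi)\big).$$
Choose $\rho$ and $s$ so small that the following hold for every $\xi$ and every $w$:

- $|\xi|\le1$;
- the $mk$ segments are disjoint, and are ordered like the numbers $h_{i,\kappa}(w)$;
- all heights on $T(w,i,\kappa)$ are within $\theta$ of $h_i(w)$.

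The segments are then probes. They lie in a ball about the origin whose radius $R$ depends only on the system.

A random probe is $T(w(\omega),i,\kappa)$, where $\omega$ is a random trial, $\xi$ is independent of $\omega$, and $i\in I(\omega)$ and $\kappa$ are uniform. For fixed $\xi$, each trial has $k^2$ probes. Since its functions agree at $w(\omega)$, these probes occur from bottom to top in the lexicographic order of $(\kappa,i)$.

*Good shifts.* Let $P$ have at most $\beta N$ sites. A bisector $g\cdot z=c$ with $|g|=1$ meets $T(w,i,\kappa)$ only if
$$|\bar g\cdot(w+\xi)+g_d\,h_{i,\kappa}(w+\xi)-c|\le s.$$
If $|\bar g+g_d\nabla h_i|\ge\theta$, this has probability at most $s\sqrt d/(\rho\theta)$ by (1). Decrease $s$, independently of $P$ and of the metric, until the union of these events has probability at most $\beta$.

Outside that union, every bisector meeting $T(w,i,\kappa)$ has $|\bar g+g_d\nabla h_i|<\theta$. Then $1\le|\bar g|+|g_d|\le\theta+\Lambda|g_d|$, so $|g_d|\ge1/(2\Lambda)$. Every vector $u$ parallel to that bisector therefore satisfies
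$$|u_d-\nabla h_i\cdot\bar u|\le2\Lambda\theta|\bar u|,\qquad\text{and so}\qquad|u_d|\le2\Lambda|\bar u|.\tag{2}$$

Finally choose $\varepsilon\le\min(\theta,1/(16\Lambda))$ small enough for Lemma 3.2, with $W$ the set of trial points. With probability at least $1-2\beta$, both (2) and the conclusion of Lemma 3.2 hold. Fix such a $\xi$.

*Heavy trials.* Call a trial *heavy* if the number $q$ of its split probes exceeds $2\beta k^2$. In particular $q\ge2$. List these probes from bottom to top as $T(w,i_l,\kappa_l)$, $l=1,\dots,q$. On the $l$th, choose a point $z^l$ with two distinct nearest sites $a^l,b^l$, named so that $a^l_d\le b^l_d$. Let $o^l=(a^l+b^l)/2$. By Lemma 3.2 with $j=d-1$, each step of the sequence
$$a^1,\ o^1,\ b^1,\ a^2,\ o^2,\ b^2,\ \dots,\ a^q,\ o^q,\ b^q$$
lies in the convex cone $\{v:|\bar v|\le2\varepsilon v_d\}$. Hence so does the difference between any later term and any earlier term. Define
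$$b(\omega)=b^1,\qquad e=e(\omega)=\bar b^1-(w+\xi),\qquad H=o^q_d-o^1_d.$$
The site $b^1$ lies between $o^1$ and $o^q$ in the sequence. So the vectors $u^l=o^l-z^l$ satisfy
$$|\bar u^l-e|\le2\varepsilon H.\tag{3}$$
Both $o^l$ and $z^l$ lie on the bisector of $a^l$ and $b^l$, so (2) applies to $u^l$. Therefore
$$H\le|u^1_d|+|u^q_d|+2\theta\le4\Lambda(|e|+2\varepsilon H)+1,$$
which gives $H\le8\Lambda|e|+2$.

*Near trials.* Call a heavy trial *near* if $|e(\omega)|<\delta_0$, and *far* otherwise. By the choice of $\delta_0$, near trials with the same site $b(\omega)$ have the same point. The near trials thus have total probability at most $|P|/N\le\beta$.

*Far trials.* We check the hypotheses of Lemma 3.1 for the set of far trials. Since $|e|\ge\delta_0$, we have $H=O(|e|)$. By (2) and (3), $|o^1|=O(|e|)$, and hence $|b(\omega)|=O(|e|)$. If the points of two far trials agree in their first $j$ coordinates, Lemma 3.2(i) gives
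$$|(e(\omega)-e(\omega'))_{\le j}|\le\varepsilon|b(\omega)-b(\omega')|=O(\theta)\,\big(|e(\omega)|+|e(\omega')|\big).$$
This is (a) when $\theta$ is small.

For (b), equations (2) and (3) give
$$o^l_d=h_{i_l}(w)+\nabla h_{i_l}\cdot e+O(\theta|e|).$$
The left side is nondecreasing in $l$, and $h_{i_l}(w)$ does not depend on $l$. So for a constant $C$ depending only on the system,
$$\nabla h_{i_l}\cdot e\le\nabla h_{i_{l+1}}\cdot e+C\theta|e|.\tag{4}$$
Sort the $k$ numbers $\nabla h_i\cdot e$, $i\in I(\omega)$, and cut the list into groups at every gap larger than $C\theta|e|$. By (4), the group of $i_l$ is nondecreasing in $l$. So is $\kappa_l$. The pair (group, $\kappa_l$) therefore takes fewer than $2k$ values.

As $q>2\beta k^2$, some pair occurs more than $\beta k$ times, necessarily with distinct indices $i_l$. Its group lies in an interval of length $kC\theta|e|$. This is (b) when $\theta$ is small, and we fix $\theta$ accordingly. By Lemma 3.1, the far trials have probability at most $(d-1)\beta$.

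Bad shifts, trials that are not heavy, near trials and far trials contribute at most $2\beta$, $2\beta$, $\beta$ and $(d-1)\beta$, respectively, to the probability of a split. The sum is $(d+4)\beta$. ∎

### 4.4. Metric gadget

**Lemma 4.5.** *For every integer $M\ge d^3$ and every $\varepsilon>0$ there are invertible $d\times d$ matrices $B_1,\dots,B_M$ such that, for every metric $Q$, the matrix $B_t^TQB_t$ is $\varepsilon$-steep for all but fewer than $d^3$ indices $t$.*

**Proof.** Let $A(t)$ be the matrix whose $(i,j)$ entry is the $(j-1)$st derivative of $t^{i-1}$. It is triangular and invertible. Put $B_t=A(t)\Delta$, where $\Delta=\mathrm{diag}(\zeta,\zeta^2,\dots,\zeta^d)$ and $\zeta>0$ is small. Constants below depend only on $d$ and $M$.

Write $Q=K^T\Sigma K$, with $K$ orthogonal and $\Sigma$ diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$. The leading $j\times j$ minor of $KA(t)$ is the Wronskian of $j$ linearly independent polynomials of degree less than $d$. It is thus a nonzero polynomial in $t$ of degree less than $d^2$. The product $\psi_K(t)$ of these $d$ minors has fewer than $d^3$ roots.

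The $d^3$th smallest of $|\psi_K(1)|,\dots,|\psi_K(M)|$ is therefore positive. It is continuous in $K$, so by compactness it is at least a constant $c>0$. Consider any index $t$ with $|\psi_K(t)|\ge c$. Then $KA(t)$ belongs to a fixed compact set of matrices with nonzero leading minors. Hence $KA(t)=LU$, where $L$ is lower triangular, $U$ is upper triangular with unit diagonal, and $L,L^{-1},U$ have bounded norm. We obtain
$$B_t^TQB_t=V^TQ_0V,\qquad Q_0=\Delta L^T\Sigma L\Delta,\qquad V=\Delta^{-1}U\Delta=I+O(\zeta).$$

Since $L$ is lower triangular, every $u$ with $u_{\le j}=0$ and every $v$ satisfy
$$u^TQ_0u\le C\lambda_{j+1}\zeta^{2j+2}|u|^2,\qquad v^TQ_0v\ge C^{-1}\lambda_j\zeta^{2j}|v_{\le j}|^2.$$
When $v_{\le j}\neq0$, the Cauchy–Schwarz inequality gives
$$|u^TQ_0v|\le v^TQ_0v\,\sqrt{\frac{u^TQ_0u}{v^TQ_0v}}\le|v|\,|Q_0v|\,\frac{C\zeta|u|}{|v_{\le j}|}.$$
Thus $|(Q_0v)_{>j}|\le C\zeta\,|Q_0v|\,|v|/|v_{\le j}|$.

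Now let $v\ne0$ satisfy $|v_{\le j}|\ge\varepsilon|v|$. For small $\zeta$ we have $|(Vv)_{\le j}|\ge\varepsilon|Vv|/2$. So $g=Q_0Vv$ satisfies $|g_{>j}|\le(2C\zeta/\varepsilon)|g|$. Since $|V^Tg-g|=O(\zeta|g|)$, the matrix $V^TQ_0V$ is $\varepsilon$-steep once $\zeta$ is small in terms of $d$, $M$ and $\varepsilon$. ∎

### 4.5. Assembling the gadgets

Given $0<\gamma<1$, put $\beta=\gamma/(d+5)$ and $M=\lceil d^3/\beta\rceil$. Take a $\beta$-sound system in $\mathbb R^{d-1}$ with spread $N$. Form its wall gadget, and take the images of the gadget under the matrices $B_1,\dots,B_M$ of Lemma 4.5.

Translate these copies far apart, along a direction parallel to none of their hyperplanes. The probes of each copy lie in a bounded set, so they then miss the hyperplanes of all other copies. We obtain an arrangement of $Mmk$ hyperplanes. To draw a probe, pick a copy uniformly and draw one of its probes.

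Consider any metric $Q$ and any set of at most $\beta N$ sites. Pulling back by the affine map of copy $t$ gives a set of the same size in the metric $B_t^TQB_t$, and preserves splitting. This metric is $\varepsilon$-steep for all but a fraction $\beta$ of the copies. By Lemma 4.4, the probability of a split is at most $\beta+(d+4)\beta=\gamma$.

So every $\gamma$-cover has more than $\beta N$ sites. Using the systems of Lemmas 4.3 and 4.2, we have proved the following.

**Theorem 4.6.** *For every $d\ge4$ and $0<\gamma<1$ there are an arrangement of $O(d^{19}/\gamma^{10})$ hyperplanes in $\mathbb R^d$ and a distribution on its probes such that, in every metric, every $\gamma$-cover has more than*
$$\frac{\gamma}{d+5}\;2^{2^{\lfloor\sqrt d\rfloor-2}}$$
*sites. The same bound holds for every nearest neighbor classifier, with arbitrary sites, labels and metric, that predicts the two-coloring of the arrangement at a random probe endpoint with accuracy above $(1+\gamma)/2$.*

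**Theorem 4.7.** *Fix $d\ge2$ and $0<\gamma<1$. For all large $n$ there are an arrangement of at most $n$ hyperplanes in $\mathbb R^d$ and a distribution on its probes such that, in every metric, every $\gamma$-cover has $\Omega(n^{2^{d-1}})$ sites. The same holds for classifiers with accuracy above $(1+\gamma)/2$.*

## 5. Teaching three simplices

In this section the metric is the standard one and examples carry their true labels. The tessellation consists of three pairwise disjoint closed $d$-simplices and the region outside them, and each region is a class. Test points are drawn from a distribution $\mu$ supported on the simplices. A test point is *correct* if one of its nearest examples lies in its own simplex. The *error* is the probability that it is not correct. This convention resolves ties in the teacher's favor.

Error $1/3$ is easy to achieve. Take the two simplices of largest probability and store a closest pair of points, one from each. Their bisector strictly separates the two simplices, so only the third is misclassified. We now construct an instance in which any fixed improvement is very expensive.

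Fix $0<\gamma<1/3$ and let $d$ be large. Put $D=\lfloor cd^{1/10}\rfloor$ and $\beta=\gamma/(D+3)$, and take the system of Lemma 4.3. It has $m=O(D^{10}/\gamma^6)$ functions, so $D+2m<d$ if $c=c(\gamma)>0$ is small. Name the first $D+2m+1$ coordinates, in order,
$$x\in\mathbb R^D,\qquad y_1,\dots,y_m,\qquad z_m,\dots,z_1,\qquad u.$$
The reversed order of the $z_i$ is what will let three flats test each $h_i$ separately. The flats are
$$A=\{y_i=h_i(x)\text{ for all }i,\ u=1\},\qquad B=\{z_i=y_i\text{ for all }i,\ u=2\},\qquad C=\{z=0,\ u=3\}.$$

Consider a trial $\omega$ with point $w$, and an index $i\in I(\omega)$. Put $y^*_l=h_l(w)$ for $l<i$, and $y_l^*=0$ for $l\ge i$. Define a *triple* of points by the following table, with all further coordinates zero.

| point | $x$ | $y_l$ | $z_l$ | $u$ |
|---|---|---|---|---|
| $p_A\in A$ | $w$ | $h_l(w)$ | $0$ | $1$ |
| $p_B\in B$ | $w$ | $y^*_l$ | $y^*_l$ | $2$ |
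| $p_C\in C$ | $w$ | $y^*_l$ | $0$ | $3$ |

Since $h_i(w)=0$, the points $p_A$ and $p_B$ agree in all coordinates up to and including $y_i$. The points $p_B$ and $p_C$ agree up to and including $z_i$. The point $p_A$ does not depend on $i$.

Let $\theta<1/2$ be small. For each flat, take a $d$-simplex whose interior contains all the points just defined on that flat. Contract it orthogonally toward the flat until it lies within distance $\theta$ of it. The three simplices are disjoint, and lie in a ball of some radius $R$ about the origin.

Choose $\rho$ so small that adding $(\xi,0)$ keeps each point inside its simplex. To draw from $\mu$, choose a random trial, a uniform $i\in I(\omega)$ and a uniform member of the triple, and add $(\xi,0)$.

Choose $\varepsilon\le\theta/(2R)$ small enough for Lemma 3.2, with $W$ the set of all the points $\bar p_A,\bar p_B,\bar p_C$. We work in one fixed $\varepsilon$-steep metric $Q$. Applying $Q^{1/2}$ to the whole instance afterwards converts this to the standard metric.

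Let $P$ have at most $\beta N$ examples. Deleting those outside the simplices cannot increase the error, so assume that there are none. Fix a $\xi$ satisfying Lemma 3.2. If two shifted points agree in their first $j<d$ coordinates, then their nearest examples differ there by at most $\theta$.

Suppose that all three shifted points of a triple are correct. Let $a,b,c$ be nearest examples in the respective simplices, with $a$ chosen independently of $i$. With constants depending only on the system, we find in turn:

- $z_i(c)=O(\theta)$, since $c$ is close to $C$;
- $z_i(b)=O(\theta)$, since $p_B$ and $p_C$ agree through $z_i$;
- $y_i(b)=O(\theta)$, since $b$ is close to $B$;
- $y_i(a)=O(\theta)$, since $p_A$ and $p_B$ agree through $y_i$;
- $h_i(x(a))=O(\theta)$, since $a$ is close to $A$.

With $e(\omega)=x(a)-w$, the last statement says that $\nabla h_i\cdot e(\omega)=O(\theta)$.

Call a trial *heavy* if more than $\beta k$ of its triples are entirely correct. Heavy trials with $|e(\omega)|<\delta_0$ have probability at most $|P|/N\le\beta$, as in Section 4.3. When $\theta$ is small, the other heavy trials satisfy both hypotheses of Lemma 3.1, so they have probability at most $D\beta$.

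Adding $\beta$ for bad shifts and $\beta$ for trials that are not heavy, a random triple is entirely correct with probability at most $(D+3)\beta=\gamma$. The error is therefore at least $(1-\gamma)/3>1/3-\gamma$. Finally, $\beta N\ge2^{2^{d^{1/21}}}$ for large $d$.

**Theorem 5.1.** *Use the standard metric and correctly labeled examples. For any three disjoint simplices and any distribution supported on them, two examples achieve error at most $1/3$. For every $0<\gamma<1/3$ and all $d\ge d_0(\gamma)$, there are three disjoint simplices in $\mathbb R^d$, and a distribution supported on them, for which error at most $1/3-\gamma$ requires more than $2^{2^{d^{1/21}}}$ examples.*

A Voronoi cover of these three simplices has error zero, so it is subject to the same bound.

## 6. Constructing approximate covers

For comparison with Theorems 4.6 and 4.7, we show that a teacher who chooses the metric never needs more than doubly exponentially many examples. The method follows the usual cylindrical decomposition of an arrangement.

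We are given at most $n$ hyperplanes, a distribution $\mu$ that gives them measure zero, and $\delta>0$. We seek a metric, and sites off the hyperplanes, such that with probability at least $1-\delta$ all nearest sites of a test point lie in its region. If $d=0$ or there are no hyperplanes, one site suffices. Otherwise we may assume that there are exactly $n$ hyperplanes.

Choose the vertical direction so that no given hyperplane is vertical, and so that the vertical hyperplane through each pairwise intersection has measure zero. This is possible because only countably many hyperplanes through a null flat of codimension two have positive measure. Write points as $(x,y)$, with $y$ vertical.

The pairwise intersections project to at most $\binom n2$ hyperplanes of $\mathbb R^{d-1}$. Solve that instance recursively, for the projected distribution and error $\delta/2$. This gives sites $P'$ and an inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$.

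Fix $p\in P'$. Over the region containing $p$, the given hyperplanes are graphs $g_1<\dots<g_n$. Insert the average of each consecutive pair, to obtain affine functions $s_1<\dots<s_{2n-1}$. Let $y_0<\dots<y_{2n-1}$ be the numbers $g_i(p)\pm\theta$, for a small $\theta>0$. Then $s_l(p)=(y_{l-1}+y_l)/2$. Put $v_0=0$, and define vectors $v_l$ by requiring, for all $x$,
$$\langle x-p,\ v_l-v_{l-1}\rangle=-(y_l-y_{l-1})\,(s_l(x)-s_l(p)).$$

Replace $p$ by the $2n$ sites $(p+\lambda v_l,\,y_l)$, and use the squared norm $\|x\|^2+\lambda y^2$. The squared distance from $(x,y)$ to the $l$th site is
$$\|x-p\|^2+\lambda f_l+\lambda^2\|v_l\|^2,\qquad f_l=(y-y_l)^2-2\langle x-p,v_l\rangle.$$
Our choices give
$$f_{l-1}-f_l=2(y_l-y_{l-1})(y-s_l(x)).$$
So if $x$ is in the region of $p$ and $(x,y)$ is on no given hyperplane, every minimizer $l$ of $f_l$ has $(p,y_l)$ in the region of $(x,y)$.

Suppose that all nearest members of $P'$ to $x$ lie in the region of $x$. Then, for all sufficiently small $\lambda$, all nearest new sites of $(x,y)$ lie in the region of $(x,y)$. By dominated convergence, a single small $\lambda$ gives error at most $\delta$. By induction, the number of sites is at most $2n\,(n^2)^{2^{d-1}-1}\le(2n)^{2^d-1}$.

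**Proposition 6.1.** *For $n\ge1$ hyperplanes in $\mathbb R^d$, any distribution giving them measure zero, and any $\delta>0$, there are a metric and at most $(2n)^{2^d-1}$ correctly labeled examples that identify the region of a test point with probability at least $1-\delta$.*

## 7. Conclusion

We have shown that tolerating errors does not make polyhedral concepts cheap to teach to the nearest neighbor algorithm. Suppose that the teacher chooses the metric, and fix any accuracy strictly between $1/2$ and $1$. For concepts defined by a suitable polynomial number of hyperplanes, the worst-case number of examples lies between $2^{2^{\Omega(\sqrt d)}}$ and $2^{2^{O(d)}}$. For three simplices, with the standard metric and correctly labeled examples, error $1/3$ is the exact point at which teaching becomes doubly exponentially expensive. Approximations of the kind proposed by Heath and Kasif can therefore be efficient in high dimensions only under further assumptions on the tessellation or the distribution.

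Our instances use specially constructed distributions and very widely separated scales. We make no claim for uniform distributions, for coordinates of polynomial bit length, or for voting among several neighbors. Two further questions are whether $\sqrt d$ can be replaced by $\Omega(d)$ in Theorem 4.6, and how the exponent in fixed dimension, which lies between $2^{d-1}$ and $2^d-1$, depends on the accuracy.
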